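# The Price of Normalization in Conservative Model-Based Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CLARE (Yue et al., 2023) makes offline inverse reinforcement learning conservative by weighting each data point. It then divides by a normalizer $Z_\beta$, so that the weighted data form a probability distribution. We show that this division costs a factor of the horizon.

Let $H$ be the effective horizon, $K$ the number of covered state-action pairs and $n$ the number of expert samples. With the normalizer and bounded rewards, every pointwise weighting has worst-case return gap $\Omega(\min\{1,H\sqrt{K/n}\})$, even with unlimited diverse data. Using no weights at all attains this rate. For the Jensen–Shannon, Hellinger and similar divergences, the best weighting only matches behavior cloning.

Without the normalizer, explicit count-based weights attain $\tilde O(\sqrt{K/n})$, with no uncertainty penalty. If model rollouts may also stop, such weights are minimax optimal for general experts at all sample sizes, up to logarithms. They need a factor $H|\mathcal S|$ fewer diverse samples than the best earlier bound we know for this setting.

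## 1 Introduction

Offline inverse reinforcement learning (IRL) recovers an expert's behavior from a small set of demonstrations and a larger set of diverse, reward-free transitions. The diverse data can be used to fit a dynamics model, but a learner that plans in this model may rely on transitions that do not exist. The usual remedy is to subtract an uncertainty penalty from the reward.

Yue et al. (2023) propose a different remedy. Their algorithm, CLARE, attaches a weight $\beta(s,a)$ to each offline state-action pair and matches the model rollouts to the weighted data. A scalar $Z_\beta$ gives the two sides equal mass. Their analysis concerns the choice of weights, and the scalar looks like bookkeeping. We ask: *"What does it cost to normalize the weighted data?"*

The answer is that normalization removes all the worst-case benefit of the weights. For a deterministic expert, ample diverse data and a model that is correct on the covered pairs, we prove the following rates.

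| Objective | Weights | Worst-case return gap |
|---|---|---|
| Normalized, bounded rewards | best pointwise rule | $\Theta(\min\{1,H\sqrt{K/n}\})$ |
| Normalized, Jensen–Shannon or Hellinger | best pointwise rule | $\Theta(\min\{1,HK/n\})$ |
| Unnormalized, bounded rewards | Eq. (4) | $\tilde O(\sqrt{K/n})$ |

The first two rates are attained by $\beta\equiv0$. The weights in the third row have $Z_\beta=1+\tilde O(\sqrt{K/n})$, and dividing by this number subjects them to the lower bound in the first row.

The mechanism is conservation of mass. A normalized target is too high at some states and too low at others, because of sampling noise. The learner is rewarded for reproducing this noise with any transition the model offers, including invented ones. Each unit of occupancy spent on an invented transition can cost $H$ units of return. An unnormalized target can lie above the expert's occupancy everywhere, and then an invented transition has nothing to offer.

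We also give finite-sample bounds for the unnormalized objective, and matching lower bounds for all algorithms.

## 2 Preliminaries

**Markov decision process.** We consider finite state and action spaces, transitions $T$, a known initial distribution $\mu$ and a discount $\gamma$. Action sets may depend on the state. Write $H=1/(1-\gamma)$ and $x=(s,a)$. For a function $F$ on states, let $F(x)=F(s)$ and $TF(x)=\sum_{s'}T(s'|x)F(s')$. The total mass of a measure $\nu$ is $|\nu|$.

A vector $\rho\ge0$ is the normalized occupancy measure of a stationary policy exactly when it satisfies the flow constraints (Puterman, 1994, §6.9):
$$(1-\gamma)\langle\mu,F\rangle=\langle\rho,F-\gamma TF\rangle\qquad\text{for all }F.\tag{1}$$
Let $\rho^\pi$, $\rho^E$ and $\rho^B$ be the occupancies of a policy $\pi$, the expert and the behavior policy. The true reward is unknown, so we measure
$$\operatorname{gap}(\pi)=\max_{0\le R\le1}\langle\rho^E-\rho^\pi,R\rangle=D_{\rm TV}(\rho^E,\rho^\pi).$$

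**Offline data.** We observe $n$ expert tuples $(x,s')$ with $x\sim\rho^E$ and $m$ diverse tuples with $x\sim\rho^B$. All tuples are independent, and $s'\sim T(\cdot|x)$. Let $\tilde\rho^E$ and $\tilde\rho^D$ be the empirical distributions of $x$ in the expert data and the pooled data, and let $N(x)$ be the pooled count.

A pair is *covered* if $\rho^B(x)>0$. The class $\mathcal I(K,H,C)$ contains the instances with horizon $H$, at most $K$ states, at most $K$ covered pairs, and $\rho^E\le C\rho^B$. One can always take $K=|\mathcal S||\mathcal A|$. The subclass with deterministic experts is $\mathcal I_{\rm det}(K,H,C)$. We set $M=n+m/C$.

**Dynamics models.** A model $\widehat T$ is *empirical* if it equals the observed transition frequencies wherever $N(x)>0$. It is *exact* if it equals $T$ on every covered pair. In both cases it is an arbitrary transition kernel elsewhere, which represents extrapolation. The occupancy of $\pi$ under $\widehat T$ is $\hat\rho^\pi$.

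## 3 Reward learning with and without the normalizer

Weights $\beta$ define a *target* $q=\tilde\rho^E+\beta\tilde\rho^D$ with mass $Z_\beta=|q|$. As in Yue et al., we require $q\ge0$ and $Z_\beta>0$. Thus $q$ can be any nonzero measure supported on the data. Consider the game
$$\max_\pi\min_r\ Z\langle\hat\rho^\pi,r\rangle-\langle q,r\rangle+Z\psi(r),$$
where $\psi$ is a convex regularizer. We omit the entropy bonus, which also plays no role in the derivation of CLARE's weights.

***(I) The normalized objective.*** CLARE takes $Z=Z_\beta$. Minimizing over $r$ leaves
$$\min_\pi\ D(\hat\rho^\pi,\bar q),\qquad \bar q=q/Z_\beta,\tag{2}$$
with $D(\rho,\bar q)=\psi^*(\bar q-\rho)$. We allow any discrepancy $D$ of the following two kinds. For constants $0<\kappa_1\le\kappa_2$ and all distributions $\rho,\bar q$:

- $D$ has *order 1* if $\ \kappa_1\|\rho-\bar q\|_1\le D\le\kappa_2\|\rho-\bar q\|_1$.
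- $D$ has *order 2* if $\ \kappa_1\sum_x\frac{(\rho-\bar q)^2}{\rho+\bar q}\le D\le\kappa_2\sum_x\frac{(\rho-\bar q)^2}{\rho}$.

Restricting rewards to an interval gives total variation, which has order 1. The Jensen–Shannon, squared Hellinger and triangular divergences have order 2 (Topsøe, 2000), as do $D_{\rm KL}(\bar q\|\rho)$ and $\chi^2(\bar q\|\rho)$.

CLARE computes its weights from the data counts and the error levels $c(x)=D_{\rm TV}(T(\cdot|x),\widehat T(\cdot|x))$. We allow more. A **pointwise rule** computes $\beta(x)$ as an arbitrary function of:

- the pair $x$ and its own model row $\widehat T(\cdot|x)$;
- the counts of *all* pairs in each dataset, and the true error levels of *all* pairs;
- the parameters $\mu,K,H,C$ and a shared random seed.

***(II) The unnormalized objective.*** Take $Z=1$ and let $\psi$ restrict rewards to $[-1,0]$. Minimizing over $r$ now leaves the *overflow*
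$$\min_\pi\ \operatorname{ov}(\pi),\qquad\operatorname{ov}(\pi)=\sum_x\big(\hat\rho^\pi(x)-q(x)\big)_+.\tag{3}$$
The target now acts as a vector of capacities. For $Z_\beta\ge1$, the overflow is a hockey-stick divergence from $\bar q$.

We also study (3) *with stopping*. Every state then has an extra action `stop` that ends the model rollout, so $\widehat T(\cdot|s,\texttt{stop})=0$ and $q(s,\texttt{stop})=0$. At deployment, `stop` is replaced by any real action. Put $G=H$ without stopping and $G=1$ with stopping.

## 4 Theoretical analysis

All proofs are in Appendix A.

### 4.1 With the normalizer, weights do not help

**Theorem 4.1.** *Let $D$ have order $p\in\{1,2\}$, and let $K\ge9$, $C\ge2$ and $H\ge128\kappa_2/\kappa_1$. Let $\hat\pi$ solve (2), with any tie-breaking.*

*(a) For every pointwise rule and all $n,m$, there are an instance in $\mathcal I_{\rm det}(K,H,C)$ and an exact model such that*
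$$\mathbb E\operatorname{gap}(\hat\pi)\ge c_0\min\{1,\ H(K/n)^{p/2}\},$$
*where $c_0>0$ depends only on $\kappa_1/\kappa_2$. For all sufficiently large $m$, the same holds with an empirical model.*

*(b) With $\beta\equiv0$, every instance in $\mathcal I_{\rm det}(K,H,C)$ and every exact model satisfy*
$$\mathbb E\operatorname{gap}(\hat\pi)\le\min\{1,\ (\kappa_2/\kappa_1)H(K/n)^{p/2}\}.$$

***Remarks.*** Behavior cloning has expected gap at most $HK/n$ with no diverse data. So in the worst case, order 2 gains nothing over cloning, and order 1 is worse.

The theorem applies to the weights in Corollary 4.1 of Yue et al. and does not contradict that corollary. Their target minimizes an error bound over all distributions, so it need not satisfy the model's flow constraints. The loss arises when (2) projects it onto those constraints.

Two restrictions in the theorem matter. A rule that sees the whole model could solve a pessimistic planning problem itself and use the solution as its target. Also, divergences such as $\chi^2(\rho\|\bar q)$ have neither order: they need rewards that are unbounded below, and they impose a hard support constraint.

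### 4.2 Without the normalizer, counts suffice

Fix $\delta\in(0,1)$, and let $\ell_0=\log(4K/\delta)$ and $\ell=\log(8K(n+m+1)/\delta)$. Define
$$\varepsilon_n=\sqrt{\frac{2K\ell_0}{n}},\qquad\eta=\min\Big\{1,\sqrt{\frac{8GHK\ell}{M}}\Big\},\qquad u(x)=\Big(\sqrt{\tilde\rho^E(x)}+\sqrt{2\ell_0/n}\Big)^2.$$
Choose the weights so that
$$q(x)=(1+\eta)\min\{u(x),\ 2N(x)/M\}.\tag{4}$$
That is, $\beta=(q-\tilde\rho^E)/\tilde\rho^D$ on the data. The first entry of the minimum is an upper confidence bound on $\rho^E(x)$. The second limits the occupancy that one observed transition may carry.

**Theorem 4.2.** *Take any instance in $\mathcal I(K,H,C)$, an empirical or exact model, and the target (4). With probability at least $1-\delta$:*

*(a) every stationary policy satisfies $\operatorname{gap}(\pi)\le3\varepsilon_n+10\eta+3H\operatorname{ov}(\pi)$;*

*(b) every solution $\hat\pi$ of (3) satisfies*
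$$\operatorname{gap}(\hat\pi)\le3\varepsilon_n+37\eta=\tilde O\left(\sqrt{\frac Kn}+\sqrt{\frac{GHK}{n+m/C}}\right).$$

Rule (4) is pointwise, so both theorems apply to it. This isolates the effect of the normalizer.

**Corollary 4.1.** *Let $K\ge9$, $C\ge2$ and $H\ge128$, and let $m$ be sufficiently large. Use an empirical model, rewards in $[-1,0]$, the weights (4) and no stopping.*

- *With $Z=1$, the gap is at most $4\varepsilon_n$ with probability at least $1-\delta$, on every instance.*
- *With $Z=Z_\beta$, the expected gap is $\Omega(\min\{1,H\sqrt{K/n}\})$ on some instance.*

***Remarks.*** The regularizer matters here. The minimizer of the squared Hellinger distance does not change when $q$ is rescaled, so its lower bound survives the removal of $Z_\beta$. Bounded rewards therefore have the worse of the two rates with the normalizer, and only they lose the horizon factor without it.

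### 4.3 Optimality

**Theorem 4.3.** *Let $K\ge9$, $C\ge2$ and $H\ge2$. There is a universal $c_1>0$ such that every algorithm satisfies*
$$\sup_{\mathcal I(K,H,C)}\mathbb E\operatorname{gap}\ \ge\ c_1\min\left\{1,\ \sqrt{\frac Kn}+\sqrt{\frac{HK}{n+m/C}}\right\},$$
$$\sup_{\mathcal I_{\rm det}(K,H,C)}\mathbb E\operatorname{gap}\ \ge\ c_1\min\left\{1,\ \frac{HK}n,\ \sqrt{\frac Kn}+\sqrt{\frac{CHK}{m}}\right\}.$$
*For algorithms that are given $T$, the second bound holds with the term in $m$ deleted.*

***Remarks.*** Take $\delta=1/(2n)$ in Theorem 4.2. Then (3) with stopping is minimax optimal over $\mathcal I(K,H,C)$, up to logarithms, for all $n$ and $m$. For deterministic experts it is optimal to run either (3) with stopping or behavior cloning, whichever has the smaller bound. Without stopping, our second term is larger by $\sqrt H$. We do not know whether that factor is necessary.

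## 5 Practical implementation

**Computation.** Problem (3) is a linear program: minimize $|z|$ subject to $z\ge0$, $z\ge\rho-q$, $\rho\ge0$ and the flow constraints of $\widehat T$. The output is $\hat\pi(a|s)\propto\rho(s,a)$. By Theorem 4.2(a), an optimization error $\xi$ adds at most $3H\xi$ to the gap. An entropy bonus of weight $\alpha$ causes an error $\xi\le\alpha\log(|\mathcal A|+1)$.

**Unknown coverage.** The constant $C$ enters only through $M$. The proof gives Theorem 4.2(a) simultaneously for all $M>0$, and the overflow bound behind (b) for all $M\le n+m/C$. One can therefore try $M=n,2n,4n,\dots$ up to $n+m$ and keep the policy with the smallest bound in (a). This loses at most a factor $\sqrt2$.

**Scope.** The results concern finite MDPs and independent tuples. We report no experiments. We do not analyze the short rollouts or the policy regularizer in CLARE's neural implementation, and Theorem 4.1 is stated without an entropy bonus.

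## 6 Related work

**Offline IRL and imitation with a model.** The weighted objective is due to Yue et al. (2023). The closest finite-sample guarantee we know is that of MILO (Chang et al., 2021), which uses an uncertainty penalty in the finite-horizon version of our data model. In our units its tabular bound has leading terms
$$\tilde O\Big(\sqrt{|\mathcal S||\mathcal A|/n}+H\sqrt{C|\mathcal S|^2|\mathcal A|/m}\Big).$$
Theorem 4.2 lowers the required $m$ by a factor $|\mathcal S|$ without stopping and $H|\mathcal S|$ with it. Park and Yang (2022) analyze unpenalized matching under coverage of all policies. Zeng et al. (2023) use a penalty and bound the likelihood of the demonstrations.

Rajaraman et al. (2020) and Rashidinejad et al. (2021) establish the cloning rate. The former also obtain faster rates from whole trajectories and known dynamics, a setting that our lower bounds do not cover.

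**Relaxed matching.** The closest idea to (3) is RelaxDICE (Yu et al., 2023), which builds on Wu et al. (2019). Its regularizer vanishes while a density ratio to the offline data stays below a constant. It keeps a normalized KL term for matching the expert and is evaluated empirically. Density-ratio constraints also appear in offline RL (Zhan et al., 2022; Ozdaglar et al., 2023). Our `stop` action is a voluntary version of the halting state of Kidambi et al. (2020).

**Proof techniques.** The variance bounds adapt the total-variance argument of Azar et al. (2013). Controlling Bellman errors in aggregate over value functions follows Xie et al. (2021). The testing arguments use Assouad's method (Tsybakov, 2009).

## 7 Conclusion

Pointwise weights can supply the conservatism that model-based offline IRL needs, provided the weighted data are allowed slightly more mass than the rollouts. Under normalization, no pointwise rule improves on the unweighted worst-case rate for the divergences considered here. Without it, confidence bounds and counts remove the horizon from the expert sample complexity, and a stopping action makes the method minimax optimal.

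## A Proofs

### A.1 Proof of Theorem 4.1

**Part (a).** Set
$$k=\lfloor K/2\rfloor-1,\qquad\epsilon=\tfrac14\min\{1,\sqrt{k/n}\},\qquad\lambda=\frac{\kappa_1}{128\kappa_2}\Big(\frac{\epsilon}{512}\Big)^{p-1}.$$
It suffices to prove a lower bound of order $\min\{1,H\epsilon^p\}$.

If $\lambda<1/H$, then $p=2$ and $H\epsilon<2^{16}\kappa_2/\kappa_1$. Hence $H\epsilon^2=O(\min\{1,HK/n,\sqrt{K/n}\})$. The claim then follows from the known-$T$ case of Theorem 4.3, which is proved independently in A.3. From now on assume $\lambda\ge1/H$, so in particular $\gamma\ge1/2$.

*Step 1: the instances.* Fix $\theta\in\{\pm1\}^k$. The states are an initial hub $o$, leaves $j^+,j^-$ for $j\le k$, and an absorbing trap. The *safe* pairs are as follows.

- At a leaf, action $a_0$ stays with probability $1-\lambda$ and otherwise moves to $o$.
- At the hub, $a_0$ stays with probability $1-\lambda$ and moves to $j^\pm$ with probability $\lambda(1\pm\epsilon\theta_j)/(2k)$.
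- At the hub, $a_1$ does the same with $-\theta$ in place of $\theta$.

There are also *shortcut* actions, one from the hub to each leaf and one from each leaf to the hub. Under $T$, every shortcut leads to the trap. Let $T^\circ$ agree with $T$, except that shortcuts reach their named destinations.

The expert always plays $a_0$. The behavior policy mixes $a_0$ and $a_1$ equally at the hub and plays $a_0$ at the leaves. So $\rho^B$ does not depend on $\theta$, it covers exactly the $2k+2$ safe pairs, and $\rho^E\le2\rho^B$.

The exact model is $T^\circ$. The empirical model uses $T^\circ$ on uncovered pairs and self-loops on unvisited safe pairs.

*Step 2: the rule misses many signs.* Draw $\theta$ uniformly. Say that $j$ is *missed* if
$$\theta_j\big(q(j^+,a_0)-q(j^-,a_0)\big)\le0.$$
This event is unchanged by normalizing $q$.

Given the expert counts, the remaining inputs to the leaf weights have a joint law that does not depend on $\theta$. Indeed, $\rho^B$ and the leaf transitions do not involve $\theta$, and the model rows are independent given the counts. Changing $\theta$ only permutes the entries of a true hub row, which preserves the law of its error level.

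Flipping $\theta_j$ changes the law of the expert pairs by a KL divergence of at most
$$\frac nk\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}k\le\frac3{16}.$$
By Pinsker's inequality, each $j$ is missed with probability at least $1/4$. Hence at least $k/8$ indices are missed with probability at least $1/7$.

Let $\zeta=\max_x\|\widehat T(\cdot|x)-T^\circ(\cdot|x)\|_1$. It is zero for the exact model, and tends to zero in probability as $m\to\infty$ for the empirical one. So with probability at least $1/8$, at least $k/8$ indices are missed and $\zeta\le\epsilon/(512H)$. Fix such an outcome.

*Step 3: shortcuts are costly.* Let $\rho$ be the occupancy of $\hat\pi$ under $T^\circ$, and let $t$ be its mass on shortcuts. Let $g$ be the return gap of $\hat\pi$ for the reward that is $1$ on the expert's pairs and $0$ elsewhere.

Let $\tau$ be the first time $\hat\pi$ takes a shortcut, and put $y=\mathbb E\gamma^\tau$. The processes under $T$ and $T^\circ$ agree until $\tau$, so
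$$g=\rho^{\hat\pi}(o,a_1)+y\ \ge\ \rho(o,a_1).\tag{5}$$
Under $T^\circ$, the expected discounted number of shortcuts starting from the hub is $Ht$. Starting from a leaf it is at most $1+Ht$, because at most one shortcut is taken before the return to the hub. Restarting after time $\tau$ gives $Ht\le y(2+Ht)$, and therefore
$$g\ge y\ge\tfrac13\min\{1,Ht\}.\tag{6}$$

We will show that $g\le1/10$ and $t\le\lambda\epsilon/256$ cannot both hold. With (6), this gives $g=\Omega(\min\{1,H\epsilon^p\})$, and averaging over $\theta$ proves (a). Assume that both hold.

*Step 4: few shortcuts force a large mismatch.* Put $\Delta=\|\rho-\bar q\|_1$ and $h_\pm=\rho(o,a_0)\pm\rho(o,a_1)$. Let $\lambda'=1-\gamma+\gamma\lambda$, which lies in $[\lambda,2\lambda]$. The flow equations at the leaves read
$$\lambda'\rho(j^\pm,a_0)=\frac{\gamma\lambda}{2k}\,(h_+\pm\epsilon\theta_jh_-)+z(j^\pm),\qquad\sum_s|z(s)|\le t,$$
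where $z$ is the net inflow through shortcuts.

Summing over the leaves gives $1\le2h_++t+t/\lambda$, so $h_+\ge0.49$. By (5), $h_-\ge h_+-2g\ge1/4$. Since $\gamma\lambda/\lambda'\ge1/4$,
$$\theta_j\big(\rho(j^+,a_0)-\rho(j^-,a_0)\big)\ge\frac{\epsilon}{16k}-\frac{|z(j^+)|+|z(j^-)|}{\lambda}.$$
For a missed $j$, the left side is at most the contribution of these two pairs to $\Delta$. Summing over the missed indices gives
$$\Delta\ge\frac\epsilon{128}-\frac t\lambda\ge\frac{\epsilon}{256}.\tag{7}$$
In particular $t\le\lambda\Delta$ and $\zeta\le\Delta/(2H)\le\lambda\Delta$. Subtracting the flow equations for $\widehat T$ and $T^\circ$ gives $\|\hat\rho^{\hat\pi}-\rho\|_1\le H\zeta$. Thus $\|\hat\rho^{\hat\pi}-\bar q\|_1\ge\Delta/2$. For either order, using Cauchy–Schwarz when $p=2$,
$$D(\hat\rho^{\hat\pi},\bar q)\ge\tfrac{\kappa_1}2(\Delta/2)^p.\tag{8}$$

*Step 5: shortcuts repair the mismatch cheaply.* For a kernel $P$ and a leaf $s$, define the imbalance
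$$B_P\nu(s)=\gamma\sum_xP(s|x)\nu(x)-\sum_a\nu(s,a).$$
We have $B_{T^\circ}\rho=0$. Each column of $B_{T^\circ}$ has $\ell_1$-norm at most $2\lambda$ for a safe pair, and at most $1$ for a shortcut. Since $\bar q$ is supported on safe pairs, the vector $v=B_{\widehat T}\bar q$ satisfies
$$\|v\|_1\le\|B_{T^\circ}(\bar q-\rho)\|_1+\zeta\le2\lambda\Delta+t+\zeta\le4\lambda\Delta.$$

Define a measure $\phi$ on shortcuts. If $v(s)>0$, put mass $v(s)$ on the shortcut $s\to o$. If $v(s)<0$, put mass $|v(s)|/\gamma$ on the shortcut $o\to s$. Then $|\phi|\le8\lambda\Delta$ and $B_{\widehat T}(\bar q+\phi)=0$.

The distribution $\rho^\dagger=(\bar q+\phi)/(1+|\phi|)$ therefore satisfies the model's flow equations at the leaves, and trivially at the trap. It has mass one, so it also satisfies the equation at the hub. Hence it is feasible in (2).

The supports of $\phi$ and $\bar q$ are disjoint, which gives
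$$\|\rho^\dagger-\bar q\|_1\le2|\phi|,\qquad\sum_x\frac{(\rho^\dagger-\bar q)^2}{\rho^\dagger}=|\phi|.$$
So $D(\rho^\dagger,\bar q)\le16\kappa_2\lambda\Delta$. The optimality of $\hat\pi$, together with (7) and (8), now yields
$$\lambda\ge\frac{\kappa_1}{64\kappa_2}(\Delta/2)^{p-1}\ge2\lambda.$$
This contradiction proves (a).

**Part (b).** Let $t$ be the mass of $\hat\rho^{\hat\pi}$ outside the support of $\tilde\rho^E$. In an exact model $\rho^E$ is feasible, so
$$\kappa_1t\le D(\hat\rho^{\hat\pi},\tilde\rho^E)\le D(\rho^E,\tilde\rho^E).$$
We have $\mathbb E\sum_x(\rho^E-\tilde\rho^E)^2/\rho^E\le K/n$, and hence $\mathbb E\|\rho^E-\tilde\rho^E\|_1\le\sqrt{K/n}$. Thus $\mathbb E t\le(\kappa_2/\kappa_1)(K/n)^{p/2}$.

Let $\tau$ be the first time that $\hat\pi$ plays an undemonstrated pair. Before $\tau$, the learner in the model, the learner in the true MDP and the deterministic expert can be coupled to coincide. Therefore $\operatorname{gap}(\hat\pi)\le\mathbb E\gamma^\tau\le Ht$. ∎

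The same coupling bounds the expected gap of behavior cloning by $H\sum_x\rho^E(x)(1-\rho^E(x))^n\le HK/n$.

### A.2 Proof of Theorem 4.2

Both claims are trivial unless $\varepsilon_n<1$ and $\eta<1$, so assume this. Put $d=8K\ell/M$, so that $\eta^2=GHd$.

A sum $X$ of independent Bernoulli variables satisfies $X\ge\mathbb EX-\sqrt{2\ell_0\mathbb EX}$ with probability at least $1-e^{-\ell_0}$. That inequality implies $\sqrt{\mathbb EX}\le\sqrt X+\sqrt{2\ell_0}$. Apply it to the expert count and the pooled count of each covered pair, noting that $\mathbb EN\ge M\rho^E$. With probability at least $1-\delta/2$,
$$\rho^E\le u\qquad\text{and}\qquad M\rho^E\le2N+4\ell_0.\tag{9}$$

Write $\operatorname{Var}V=T(V^2)-(TV)^2$, and define
$$\mathcal E(\nu,V)=\gamma\langle\nu,|(\widehat T-T)V|\rangle,\qquad\mathcal W(\nu,V)=\gamma^2\langle\nu,\operatorname{Var}V\rangle.$$

**Lemma A.1.** *With probability at least $1-\delta/2$, for all $M,b>0$, all $0\le\nu\le4N/M$ and all $V:\mathcal S\to[0,b]$,*
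$$\mathcal E(\nu,V)\le\sqrt{d\,\mathcal W(\nu,V)}+db.$$

*Proof.* For an exact model the left side is zero. For an empirical model, put $L=K\ell\ge2$ and $J=n+m$. By scaling, it suffices to show that for all $0\le w\le N$ and $V:\mathcal S\to[0,1]$,
$$\langle w,|(\widehat T-T)V|\rangle\le\sqrt{2L\langle w,\operatorname{Var}V\rangle}+2L.\tag{10}$$

Condition on the sampled pairs $x_i$. Fix $V$ with values in $\{0,1/J,\dots,1\}$, and signs $\chi(x)\in\{-1,0,1\}$ on the covered pairs. By Bernstein's inequality, except with probability $e^{-L}$,
$$\sum_i\chi(x_i)\big(V(s_i')-TV(x_i)\big)\le\sqrt{2L\langle|\chi|N,\operatorname{Var}V\rangle}+L/3.$$
There are at most $(3(J+1))^K$ choices, so all these inequalities hold together with probability at least $1-\delta/2$.

Choosing the signs suitably gives (10), with $L/3$ in place of $2L$, at every vertex $w$ of the box $[0,N]$. The difference between the two sides is convex in $w$, so the bound holds on the whole box.

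Finally, round a general $V$ down to the grid. Since $|w|\le J$, this changes both the left side and $\sqrt{\langle w,\operatorname{Var}V\rangle}$ by at most $1$. As $L/3+\sqrt{2L}+1\le2L$, (10) follows. ∎

We work on the event of (9) and Lemma A.1. Note that $q\le4N/M$.

**Part (a).** Fix $\pi$ and $0\le R\le1$. If stopping is allowed, let `stop` also end the true process, with zero reward. Replacing it by a real action can only increase the return.

Let $V$ and $Q=R+\gamma TV$ be the true value functions of $\pi$. Both lie in $[0,H]$. Write $\hat\rho=\hat\rho^\pi$, $O=\operatorname{ov}(\pi)$ and $\nu=\min\{\hat\rho,q\}$, so that $|\hat\rho-\nu|=O$.

Using (1) for $\widehat T$ and the identity $\langle\hat\rho,V\rangle=\langle\hat\rho,Q\rangle$, the true return satisfies
$$(1-\gamma)\langle\mu,V\rangle=\langle\hat\rho,R\rangle-\gamma\langle\hat\rho,(\widehat T-T)V\rangle\ge\langle\nu,R\rangle-\mathcal E(\nu,V)-HO.\tag{11}$$

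We next bound $\mathcal W=\mathcal W(\nu,V)$. Equation (1) with $F=V^2$, followed by Jensen's inequality, gives
$$\gamma\langle\nu,\widehat T(V^2)\rangle\le\langle\hat\rho,V^2\rangle\le\langle\hat\rho,Q^2\rangle\le\langle\nu,Q^2\rangle+H^2O.$$
Also $Q^2-(\gamma TV)^2\le2H$. Hence
$$\mathcal W\le2H+H^2O+\mathcal E(\nu,V^2).$$
Since $\operatorname{Var}(V^2)\le4H^2\operatorname{Var}V$, Lemma A.1 gives
$$\mathcal E(\nu,V^2)\le2H\sqrt{d\mathcal W}+dH^2\le\mathcal W/2+3dH^2.$$
So $\mathcal W\le4H+2H^2O+6dH^2$. Apply the lemma again, using $\sqrt{2dO}\le O+d/2$ and $dH\le\eta^2$:
$$\mathcal E(\nu,V)\le2\sqrt{dH}+HO+4dH\le6\eta+HO.\tag{12}$$

It remains to compare $\nu$ with $\rho^E$. The mass of $\hat\rho$ on `stop` is at most $O$. Equation (1) with $F=1$ therefore gives $|\hat\rho|\ge1-\gamma HO$, and so $|\nu|\ge1-HO$.

Both $\nu$ and $\rho^E$ are supported on covered pairs and bounded by $(1+\eta)u$. By Minkowski's inequality, the sum of $u$ over covered pairs is at most $(1+\varepsilon_n)^2$. Thus
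$$\langle\rho^E-\nu,R\rangle\le(1+\eta)(1+\varepsilon_n)^2-|\nu|\le3\varepsilon_n+4\eta+HO.\tag{13}$$
Combining (11), (12) and (13) proves (a).

**Part (b).** By (a), it suffices to show that $\min_\pi\operatorname{ov}(\pi)\le9\eta/H$. The model's occupancy measures form a compact convex set, so the minimax theorem gives
$$\min_\pi\operatorname{ov}(\pi)=\max_{0\le f\le1}\big[(1-\gamma)\langle\mu,U_f\rangle-\langle q,f\rangle\big].\tag{14}$$
Here $U_f(s)=\min_a[f+\gamma\widehat TU_f](s,a)$ is the optimal cost-to-go in the model.

Fix $f$ and write $U=U_f$. Then $0\le U\le G$, because the bound $H$ always holds and stopping costs at most $1$.

Let $\sigma=\min\{\rho^E,2N/M\}$. By (9), $|\rho^E-\sigma|\le d$ and $(1+\eta)\sigma\le q$. Abbreviate $y=\langle\sigma,f\rangle$ and $\mathcal E=\mathcal E(\sigma,U)$. The inequality $U\le f+\gamma\widehat TU$ gives
$$\langle\sigma,(U-\gamma TU)_+\rangle\le y+\mathcal E.\tag{15}$$

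Equation (1) for the expert, with $F=U^2$, gives
$$\gamma\langle\sigma,T(U^2)\rangle\le\langle\rho^E,U^2\rangle\le\langle\sigma,U^2\rangle+dG^2.$$
Together with (15), this yields
$$\mathcal W(\sigma,U)\le dG^2+\langle\sigma,U^2-(\gamma TU)^2\rangle\le dG^2+2G(y+\mathcal E).$$
Lemma A.1 now gives $\mathcal E\le2dG+\sqrt{2dGy}+\sqrt{2dG\mathcal E}$. The last term is at most $\mathcal E/2+dG$, so
$$\mathcal E\le6dG+2\sqrt{2dGy}\le6dG+\eta y+2dG/\eta.$$

Finally, (1) for the expert with $F=U$, combined with (15), gives
$$(1-\gamma)\langle\mu,U\rangle\le dG+y+\mathcal E\le(1+\eta)y+\frac{9dG}\eta\le\langle q,f\rangle+\frac{9\eta}H.$$
By (14), this completes the proof. ∎

### A.3 Proof of Theorem 4.3

*The instances.* Let $k=\lfloor(K-3)/6\rfloor$ and $\theta\in\{\pm1\}^k$. Fix $0<\xi\le w\le1/5$ and $v\in\{0,\ \xi/(1-w)\}$, so that $v\le1/4$.

The states are an initial root, an absorbing sink, and four states for each $j\le k$: a choice state $y_j$, a chance state $z_j$, and absorbing states $j^+,j^-$.

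- At the root, `quit` leads to the sink. The action `enter` leads to each $y_j$ with probability $w/k$ and to each $z_j$ with probability $(1-w)/k$.
- At $y_j$, the actions $\pm$ lead to $j^\pm$.
- At $z_j$, action $a_0$ leads to $j^{\pm\theta_j}$ with probability $(1\mp v)/2$.
- At $z_j$, action $a_1$ leads to $j^{\pm\theta_j}$ with probability $1/4\pm v/2$, and otherwise to the sink.

The expert enters, plays $a_0$ at $z_j$, and plays $\theta_j$ at $y_j$ with probability $(1+\xi/w)/2$. It is deterministic when $w=\xi$. It reaches $j^{\pm\theta_j}$ with probability
$$\frac{1\pm(\xi-(1-w)v)}{2k}\le\frac{3}{5k}.$$

The behavior policy enters with probability $2/C$ and is uniform elsewhere. Its occupancy does not depend on $\theta$, and it reaches each $j^\pm$ with probability at least $3/(4Ck)$. It follows that $\rho^E\le C\rho^B$. There are $6k+3\le K$ pairs, so the instance is in the class.

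*The loss.* Since $v\le1/4$, action $a_0$ maximizes the probability of moving from $z_j$ to $j^{\theta_j}$. So a policy with $\pi(\theta_j|y_j)\le1/2$ reaches $j^{\theta_j}$ with probability at least $\xi/(2k)$ below the expert's. Rewarding those absorbing states gives
$$\operatorname{gap}(\pi)\ge\frac{\gamma^2\xi}{2k}\,\#\{j:\pi(\theta_j|y_j)\le1/2\}.\tag{16}$$

*The information.* Let $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is at most $\sum(P-P')^2/(P+P')$, it is subadditive over independent samples, and $D_{\rm TV}\le h$.

Flip $\theta_j$. For one expert tuple, the contributions to $h^2$ are at most:

- $2\xi^2/(wHk)$ from $y_j$;
- $2v^2/(Hk)\le\xi^2/(wHk)$ from $z_j$;
- $2\xi^2/k$ from $j^\pm$ if $v=0$, and zero otherwise.

For one diverse tuple, only the next state at $z_j$ changes. It contributes at most $8v^2/(CHk)$. For the whole dataset, therefore,
$$h^2\le\frac{3n\xi^2}{wHk}+\begin{cases}2n\xi^2/k,&v=0,\\[2pt]13m\xi^2/(CHk),&v>0.\end{cases}$$
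Each of the following choices makes this at most $1/4$.

| Expert | $w$ | $20\xi$ when $v=0$ | $20\xi$ when $v>0$ |
|---|---|---|---|
| stochastic | $1/5$ | $\min\{1,\sqrt{k/n}\}$ | $\min\{1,\sqrt{Hk/M}\}$ |
| deterministic | $\xi$ | $\min\{1,Hk/n,\sqrt{k/n}\}$ | $\min\{1,Hk/n,\sqrt{CHk/m}\}$ |

For uniform $\theta$, every algorithm then has $\pi(\theta_j|y_j)\le1/2$ with probability at least $1/4$, for each $j$. By (16), its expected gap is at least $\gamma^2\xi/8\ge\xi/32$. Taking the larger entry in each row proves the two bounds.

When $v=0$, the kernel $T$ does not depend on $\theta$, so that column also applies to algorithms that are given $T$. ∎
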